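\documentclass[11pt,a4paper]{article}
\usepackage[margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[bf,sf]{titlesec}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}

\newcommand{\qedblack}{\hfill$\blacksquare$}
\newcommand{\R}{\mathbb R}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}

\title{\sffamily\bfseries Short Proofs for Minimax Adaptive Control\\ of Positive Systems}
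\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper simplifies the proofs of the two theorems of Bencherki, Ohlin and
Meijer on minimax adaptive control of positive systems with a compact model set,
nonnegative disturbances and a nonnegative linear stage cost. The accumulated
payoff is a function of the information state, so the cost of a policy depends
only on the set of information states that it reaches. The exact reformulation
as a dynamic game then follows in a few lines, without truncated horizons or
limits. For finite model sets, under the original hypotheses, one chain of three
inequalities gives the explicit solution to the Bellman inequality and a
model-dependent refinement of the cost bound. The remaining assertions, that
value iteration yields the optimal cost and an optimal controller, are false for
arbitrary admissible input sets. We give a counterexample and prove them under a
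compactness and monotonicity condition on the input sets, which every concrete
choice in the original paper satisfies.
\end{abstract}

\section{Introduction}
A controller for a plant with unknown dynamics has to learn from the trajectory
that it is regulating. Minimax adaptive control poses this task as a game in
which an adversary picks both the model and the disturbances
\cite{didinsky}. To make the game tractable, one summarizes the measurement
history in an information state \cite{bertsekasrhodes,jamesbaras}. For linear
systems with quadratic cost, Rantzer \cite{rantzer21} used a data covariance
matrix for this purpose. For finite model sets, he also solved the Bellman
inequality by a maximum of functions indexed by pairs of models. Kjellqvist
\cite{kjellqvist} and Kjellqvist and Rantzer \cite{kjellqvistrantzer} extended
the method to output feedback, with the accumulated cost of each hypothesis
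stored in the information state.

Bencherki, Ohlin and Meijer \cite{source} developed a counterpart for positive
systems with nonnegative disturbances, where observations rule out models and
the admissible inputs depend on the models that remain. Their Theorem~1 equates
the adaptive problem with a game on an information state and solves that game by
value iteration. Their Theorem~2 certifies a certainty-equivalence (CE)
controller for finite model sets. As in
\cite{rantzer21,kjellqvist,kjellqvistrantzer}, the first proof truncates the
horizon, invokes finite-horizon dynamic programming and passes to the limit. The
second proof estimates three kinds of transition separately and then applies the
first theorem. The authors trace both results to earlier work on
positivity-preserving disturbances, which we know only through their account.

Our proofs use the accumulated-cost coordinates of
\cite{jamesbaras,kjellqvist,kjellqvistrantzer}. In these coordinates, bounding
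the cost means keeping the information state in a set. This is the reachability
problem of Bertsekas \cite{bertsekas72}, known in computer science as a safety
game. The folklore argument that such a game needs no memory then replaces the
finite-horizon analysis; see \cite{colcombet} for general results on memory in
safety games. We also borrow the nested compact sets argument of
\cite{bertsekas72} and, from \cite[Theorem~3]{rantzer21}, the step that exchanges
one model of a pair for the selected model. All of these arguments are written
out below, and no result of the cited papers is assumed.

\textbf{Contributions.}
Theorems~\ref{thm:dp} and~\ref{thm:finite} are numbered as in \cite{source}.
\begin{itemize}
\item[\textit{(C1)}] Under the assumptions of \cite{source}, we obtain the exact
reformulation by a direct construction: any causal policy can be replaced by a
stationary feedback of the information state at no extra cost; see
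Sections~\ref{sec:reformulation} and~\ref{sec:dp}.
\item[\textit{(C2)}] We show that the claims on value iteration in
\cite[Theorem~1(i)--(ii)] fail as stated. We prove them for input sets that have
a closed, locally bounded graph and do not shrink when models are discarded; see
Section~\ref{sec:dp}.
\item[\textit{(C3)}] We prove \cite[Theorem~2]{source} in full, with no added
hypothesis, by one estimate that covers every transition. The proof does not use
Theorem~\ref{thm:dp}, and it gives a separate cost bound for each possible true
model; see Section~\ref{sec:finite}.
\end{itemize}

\textbf{Organization.}
Section~\ref{sec:problem} recalls the setting, and
Section~\ref{sec:reformulation} expresses the cost through reachable sets.
Sections~\ref{sec:dp} and~\ref{sec:finite} state the two theorems, and
Section~\ref{sec:conclusion} lists some open questions. Both theorems are proved
in the appendix.

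\textbf{Notation.}
We write $\R_+=[0,\infty)$ and $\mathbb N=\{0,1,\ldots\}$. Inequalities,
absolute values, signs, maxima and minima of vectors and matrices act entrywise,
and $\operatorname{sgn}(0)=0$. The column obtained by stacking $v,x,u$ is
$(v,x,u)$. The number of elements of a finite set $\cC$ is $|\cC|$.

\section{Problem setting}
\label{sec:problem}

\subsection{Systems and admissible inputs}
Following \cite{source}, consider
\begin{equation}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0\in\R_+^n,\quad w_t\in\R_+^n,
\label{eq:system}
\end{equation}
where the model $\theta=(A,B)$ is constant and unknown to the controller.

\begin{assumption}[Compact model set]
\label{ass:model}
The model lies in a known nonempty compact set
$\cM\subset\R_+^{n\times n}\times\R^{n\times m}$.
\end{assumption}

The models that explain the first $t$ transitions form the set
\[
\cC_t\coloneqq\{(A,B)\in\cM:\ x_{\tau+1}\ge Ax_\tau+Bu_\tau
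\text{ for }0\le\tau<t\}.
\]
Fix a family of nonempty compact subsets of $\cM$ that contains $\cM$ and is
closed under the update $\cC\mapsto\cC_+\neq\varnothing$ in \eqref{eq:update}
below. Its members are called \emph{consistency sets}. One may take all nonempty
compact subsets, or only those generated by updates. For each $x\ge0$ and each
consistency set $\cC$, we are given a nonempty set of admissible inputs
\begin{equation}
\cU(x,\cC)\subseteq\{u\in\R^m:\ Ax+Bu\ge0\text{ for all }(A,B)\in\cC\}.
\label{eq:inputs}
\end{equation}

\subsection{The adaptive control problem}
A \emph{causal policy} $\mu$ chooses
$u_t=\mu_t(x_0,\ldots,x_t;u_0,\ldots,u_{t-1})\in\cU(x_t,\cC_t)$. Fix
$s,\gamma\in\R_+^n$ and $r\in\R^m$, and write
$g(x,u)\coloneqq s^\top x+r^\top u$.

\begin{problem}
\label{pb1}
Determine $J_\star(x_0)\coloneqq\inf_\mu J_\mu(x_0)$, where, subject to
\eqref{eq:system},
\[
J_\mu(x_0)\coloneqq\sup_{\theta\in\cM,\ w\ge0,\ T\in\mathbb N}\
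\sum_{t=0}^{T}\bigl(g(x_t,u_t)-\gamma^\top w_t\bigr).
\]
\end{problem}

\begin{assumption}[Nonnegative stage cost]
\label{ass:cost}
We have $g(x,u)\ge0$ whenever $u\in\cU(x,\cC)$.
\end{assumption}

\section{Reformulation through reachable sets}
\label{sec:reformulation}

\subsection{The payoff as a function of the hyperstate}
A \emph{hyperstate} is a triple $\xi=(x,\cC,Z)$, where $x\in\R_+^n$, $\cC$ is a
consistency set and $Z\in\R^{2n+m}$. Its \emph{successors} under
$u\in\cU(x,\cC)$ are the triples $\xi_+=(v,\cC_+,Z_+)$ with
\begin{equation}
\cC_+=\{(A,B)\in\cC:\ v\ge Ax+Bu\}\neq\varnothing,\qquad Z_+=Z+(v,x,u).
\label{eq:update}
\end{equation}
Note that $v\ge0$ by \eqref{eq:inputs}. Starting from $\xi_0=(x_0,\cM,0)$ and
taking $v=x_{t+1}$ at time $t$, we obtain $\xi_t=(x_t,\cC_t,Z_t)$ with
$Z_t=\sum_{\tau<t}(x_{\tau+1},x_\tau,u_\tau)$. Define the linear functions
\[
z_\theta(Z)\coloneqq\gamma^\top[\,I\ \ {-A}\ \ {-B}\,]Z,\qquad
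c(Z)\coloneqq[\,0\ \ s^\top\ \ r^\top\,]Z,\qquad
h_\theta\coloneqq c-z_\theta,
\]
and let $h(\xi)\coloneqq\max_{\theta\in\cC}h_\theta(Z)$. Then
\begin{equation}
h_\theta(Z_+)=h_\theta(Z)+g(x,u)-\gamma^\top(v-Ax-Bu).
\label{eq:increment}
\end{equation}
Hence $h_\theta(Z_{T+1})$ is the sum in Problem~\ref{pb1} when the true model is
$\theta$.

A \emph{feedback law} is a map $\eta$ with $\eta(x,\cC,Z)\in\cU(x,\cC)$. It
induces the causal policy $u_t=\eta(\xi_t)$, whose cost we denote by $J_\eta$.
The reformulated game of \cite{source} is the following.

\begin{problem}
\label{pb2}
Find the infimum over feedback laws $\eta$ of
\[
\sup\Bigl\{\sum_{t=0}^Tg(x_t,u_t)-\min_{\theta\in\cC_{T+1}}z_\theta(Z_{T+1})\Bigr\}
=\sup h(\xi_{T+1}),
\]
where the supremum is over $T\in\mathbb N$ and all sequences of successors
$\xi_1,\ldots,\xi_{T+1}$ under $u_t=\eta(\xi_t)$.
\end{problem}

\subsection{The reachable set of a policy}

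\begin{lemma}[Cost and invariance]
\label{lem:reach}
Let Assumptions~\ref{ass:model} and~\ref{ass:cost} hold. Fix $x_0$ and a causal
policy $\mu$. Let $\cR$ be the set of hyperstates $\xi_t$, $t\ge0$, that occur
under $\mu$ for some model and some disturbances. Then
\begin{enumerate}[label=\textit{(\roman*)}]
\item $J_\mu(x_0)=\sup h(\xi_{T+1})=\sup_{\xi\in\cR}h(\xi)$, where the first
supremum is over all trajectories under $\mu$ and all $T\in\mathbb N$;
\item each $\xi\in\cR$ has an admissible input under which all its successors
lie in $\cR$.
\end{enumerate}
\end{lemma}

{\em Proof.}
A history that follows $\mu$ up to time $T+1$ can be produced by the model
$\theta$ exactly when $\theta\in\cC_{T+1}$, and its payoff is then
$h_\theta(Z_{T+1})$. Maximizing over $\theta$ gives the first equality. The
second holds because $h(\xi_0)=0\le J_\mu(x_0)$, as one sees by taking $T=0$ and
$w_0=0$.

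For \textit{(ii)}, pick one history under $\mu$ that ends at $\xi$, and let $u$
be the input that $\mu$ applies next. If $(v,\cC_+,Z_+)$ is a successor under
$u$, then any model in $\cC_+$ can produce this history followed by $v$. So the
successor lies in $\cR$.
\qedblack

\section{Dynamic programming on the hyperstate}
\label{sec:dp}

\textbf{Bellman operators and value iteration.}
For a function $V$ on hyperstates with values in $(-\infty,\infty]$, let
\[
\cF_uV(\xi)\coloneqq g(x,u)+\sup_{\xi_+}V(\xi_+),\qquad
\cF V(\xi)\coloneqq\inf_{u\in\cU(x,\cC)}\cF_uV(\xi),
\]
where $\xi_+$ ranges over the successors of $\xi$ under $u$. For a feedback law
$\eta$, write $\cF_\eta V(\xi)\coloneqq\cF_{\eta(\xi)}V(\xi)$. The value
iterates are
\[
V_0(\xi)\coloneqq-\min_{\theta\in\cC}z_\theta(Z),\qquad V_{N+1}\coloneqq\cF V_N.
\]

\textbf{A condition on the input sets.}
The next assumption is not among the hypotheses of \cite[Theorem~1]{source}. We
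use it only for the assertions about the limit of value iteration, which
Example~\ref{ex:counter} shows to be false in general.

\begin{assumption}[Regular input sets]
\label{ass:regular}
For all consistency sets $\cD\subseteq\cC$,
\begin{enumerate}[label=\textit{(\roman*)}]
\item $\cU(x,\cC)\subseteq\cU(x,\cD)$ for every $x\ge0$;
\item $\{(x,u):x\in X,\ u\in\cU(x,\cC)\}$ is compact for every compact
$X\subset\R_+^n$.
\end{enumerate}
\end{assumption}

Item \textit{(i)} is already invoked in the proof in \cite{source}. Both items
hold for $\cU(x,\cC)=\{u:|u|\le E(\cC)x\}$ if $0\le E(\cC)\le E(\cD)$ whenever
$\cD\subseteq\cC$. Every concrete input set in \cite{source} has this form, for
finite and for continuum model sets.

\begin{theorem}
\label{thm:dp}
Let Assumptions~\ref{ass:model} and~\ref{ass:cost} hold.
\begin{enumerate}[label=(\roman*)]
\item Problems~\ref{pb1} and~\ref{pb2} have equal values. The functions $V_N$
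increase pointwise to a possibly infinite limit $V_\star$, and
$V_\star(x_0,\cM,0)\le J_\star(x_0)$.

If Assumption~\ref{ass:regular} also holds, then
$V_\star(x_0,\cM,0)=J_\star(x_0)$. In that case $J_\star$ is finite on $\R_+^n$
exactly when $\sup_NV_N(x,\cM,0)<\infty$ for all $x\ge0$, and $V_\star$ is then
finite at every hyperstate.

\item If Assumption~\ref{ass:regular} holds, then $u\mapsto\cF_uV_\star(\xi)$
attains its minimum on $\cU(x,\cC)$. Every choice of minimizers
$\eta^\star(\xi)$ is optimal for Problem~\ref{pb2}, and the policy
$u_t=\eta^\star(\xi_t)$ is optimal for Problem~\ref{pb1}.

\item If a feedback law $\overline\eta$ and a function $\overline V$ satisfy
$\overline V\ge V_0$ and $\cF_{\overline\eta}\overline V\le\overline V$, then
$J_{\overline\eta}(x_0)\le\overline V(x_0,\cM,0)$.
\end{enumerate}
\end{theorem}
{\em Proof.} Given in Appendix~\ref{app:dp}. \qedblack

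\begin{remark}[The passage to the limit]
The proof in \cite{source} takes $J_\star$ to be the limit of the finite-horizon
values. This interchanges an infimum over policies with a supremum over
horizons. The interchange can fail when the controller is able to postpone a
cost for any finite time but not forever. The phenomenon is classical
\cite{strauch}, and the next example realizes it in the present system class.
\end{remark}

\begin{example}[Failure for noncompact input sets]
\label{ex:counter}
Let $n=1$, $m=2$, $\cM=\{(0,[\,1\ \ 0\,])\}$, $s=0$, $r=(0,1)$ and $\gamma=1$.
The input $u=(a,b)$ gives the next state $a+w$ and the payoff $b-w$. With
$q=\lfloor x\rfloor$, set
\[
\cU(x,\cM)=
\begin{cases}
\{(1,0),\ (2,\tfrac12)\},&q=0,\\
\{(a,0):a=3,4,\ldots\},&q=1,\\
\{(2,0)\},&q=2,\\
\{(2,1)\},&q=3,\\
\{(q-1,0)\},&q\ge4.
\end{cases}
\]
Then \eqref{eq:inputs} and Assumptions~\ref{ass:model}, \ref{ass:cost}
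and~\ref{ass:regular}\textit{(i)} hold. We have $V_N=f_N(x)-z_\theta(Z)$, where
\[
f_0=0,\qquad
f_{N+1}(x)=\inf_{(a,b)\in\cU(x,\cM)}\ \sup_{w\ge0}\ \{b-w+f_N(a+w)\}.
\]
If $f_N$ depends only on $q$ and takes values in $\{0,1\}$, the supremum is
attained at $w=0$, because $a$ is an integer. By induction, $f_N$ is the
indicator of $3\le q\le N+2$. Thus all extrema are attained, and the $f_N$
increase to the indicator $f_\star$ of $q\ge3$.

From $x_0=1$, every policy eventually pays $1$ when $w\equiv0$. Therefore
$J_\star(1)\ge1>0=V_\star(1,\cM,0)$, contrary to \cite[Theorem~1(i)]{source}.

From $x_0=0$, the only minimizer of $\cF_uV_\star$ is $(1,0)$, which leads to a
cost of at least $1$. The input $(2,\frac12)$ costs at most $\frac12$. Indeed,
$b-w+f_\star(a+w)$ is at most $\frac12$ at the first step and at most
$f_\star(x)$ at each later step, where $x\ge2$, and these bounds telescope. So
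\cite[Theorem~1(ii)]{source} fails as well.
\end{example}

\section{The Bellman inequality for finite model sets}
\label{sec:finite}
Now let $\cM=\{(A_1,B_1),\ldots,(A_M,B_M)\}$. We identify each model with its
index and write $i\in\cC$, $z_i$ and $h_i$. The hypotheses and the controller
below are those of \cite{source}.

\begin{assumption}[Input bounds and nominal costs]
\label{ass:bounds}
For each $i$ there are $E_i\in\R_+^{m\times n}$ and $p_i\in\R_+^n$ with
\[
A_i\ge|B_i|E_i,\qquad s\ge E_i^\top|r|,\qquad
p_i=s+A_i^\top p_i-E_i^\top|r+B_i^\top p_i|.
\]
\end{assumption}

With $K_i\coloneqq-\operatorname{diag}(\operatorname{sgn}(r+B_i^\top p_i))E_i$,
the last equation reads
\begin{equation}
p_i^\top x=g(x,K_ix)+p_i^\top(A_i+B_iK_i)x\qquad\text{for all }x.
\label{eq:nominal}
\end{equation}
Let $E(\cC)\coloneqq\min_{i\in\cC}E_i$ and
$\cU(x,\cC)\coloneqq\{u:|u|\le E(\cC)x\}$. For $u\in\cU(x,\cC)$ and $i\in\cC$,
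\[
A_ix+B_iu\ge(A_i-|B_i|E_i)x\ge0,\qquad g(x,u)\ge(s-E_i^\top|r|)^\top x\ge0,
\]
so \eqref{eq:inputs} and Assumption~\ref{ass:cost} hold. For $k\in\cC$, fix
gains with $|K_k(\cC)|\le E(\cC)$ and $K_k(\{k\})=K_k$. The CE controller is
\begin{equation}
\overline\eta(x,\cC,Z)\coloneqq K_k(\cC)x,\qquad
k\in\operatorname*{arg\,min}_{i\in\cC}z_i(Z)
=\operatorname*{arg\,max}_{i\in\cC}h_i(Z),
\label{eq:controller}
\end{equation}
with ties broken arbitrarily.

\begin{theorem}
\label{thm:finite}
Let Assumption~\ref{ass:bounds} hold, and let the vectors $p_{ij}$ satisfy
$0\le p_{ij}=p_{ji}\le\gamma$ and $p_i\le p_{ii}$ for all $i,j$. Suppose that for
every consistency set $\cC$, every $x\ge0$ and all $i,j,k\in\cC$ other than those
with $i\ne j=k$,
\begin{equation}
p_{jk}^\top x\ \ge\ g(x,u)+p_{ij}^\top\max\{y_i,y_j\}-\tfrac12\gamma^\top|y_i-y_j|,
\label{eq:hypothesis}
\end{equation}
where $u=K_k(\cC)x$, $y_i=A_ix+B_iu$ and $y_j=A_jx+B_ju$. Define
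\[
\overline V(x,\cC,Z)\coloneqq
\begin{cases}
p_i^\top x-z_i(Z),&\cC=\{i\},\\[1mm]
\displaystyle\max_{i,j\in\cC}
\bigl\{p_{ij}^\top x-\tfrac12\bigl(z_i(Z)+z_j(Z)\bigr)\bigr\},&|\cC|>1.
\end{cases}
\]
Then the controller \eqref{eq:controller} is admissible, and
$\cF\overline V\le\cF_{\overline\eta}\overline V\le\overline V$. If the true
model is $j$, then every closed-loop trajectory satisfies
\begin{equation}
\sum_{t=0}^T\bigl(g(x_t,u_t)-\gamma^\top w_t\bigr)\le\max_ip_{ij}^\top x_0
\qquad\text{for all }T\in\mathbb N.
\label{eq:modelbound}
\end{equation}
In particular, $J_{\overline\eta}(x_0)\le\max_{i,j}p_{ij}^\top x_0$.
\end{theorem}
{\em Proof.} Given in Appendix~\ref{app:finite}. \qedblack

\begin{remark}[What shortens the proof]
The exchange step of \cite{rantzer21} is combined with two observations.
\begin{enumerate}[label=\textit{(\roman*)}]
\item Discarding models can only lower the coefficient of $x$ attached to a
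surviving pair. This merges the three cases treated in \cite{source}, where the
model is known, becomes known, or stays unknown.
\item The exchange can always be made so that a prescribed member $j$ of the pair
is kept. Taking $j$ to be the true model gives the cost bound directly, in the
refined form \eqref{eq:modelbound}.
\end{enumerate}
\end{remark}

\section{Conclusion}
\label{sec:conclusion}
The exact reformulation of \cite{source} follows from the invariance of a
reachable set, and its finite-model certificate follows from one estimate. Both
hold under the original hypotheses. Optimality of value iteration needs a further
condition, and Assumption~\ref{ass:regular} is sufficient. Two questions are left
open here:
\begin{enumerate}[label=\textit{(\roman*)}]
\item For which unbounded input sets does value iteration still converge to the
optimal cost?
\item Can \eqref{eq:hypothesis} be reduced to finitely many conditions for the
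interval model classes of \cite{source}?
\end{enumerate}

\appendix
\section{Proofs}
Both proofs add the accumulated stage cost $c(Z)$ to the value function. Since
$c(Z_+)=c(Z)+g(x,u)$, the function $H=V+c$ satisfies
\begin{equation}
\cF_uV(\xi)+c(Z)=\sup_{\xi_+}H(\xi_+)\eqqcolon\cG_uH(\xi).
\label{eq:shift}
\end{equation}
Thus $\cF_\eta V\le V$ says that $H$ does not increase along any transition under
$\eta$. Also $H(\xi_0)=V(\xi_0)$.

\subsection{Proof of Theorem~\ref{thm:dp}}
\label{app:dp}

\emph{Equality of the values.}
Fix $x_0$ and a causal policy $\mu$, with reachable set $\cR$. On $\cR$, let
$\eta$ choose the inputs given by Lemma~\ref{lem:reach}\textit{(ii)}. Elsewhere,
let it choose any admissible inputs. Trajectories from $\xi_0$ under $\eta$ stay
in $\cR$, so $J_\eta(x_0)\le J_\mu(x_0)$ by Lemma~\ref{lem:reach}\textit{(i)}.
Conversely, every feedback law induces a causal policy, and by
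Lemma~\ref{lem:reach}\textit{(i)} its cost is the same in both problems. Hence
the two values agree.

\emph{Proof of (iii).}
The function $\overline V+c$ dominates $V_0+c=h$ and does not increase under
$\overline\eta$. So $h(\xi_t)\le\overline V(\xi_0)$ for all $t$, and
Lemma~\ref{lem:reach}\textit{(i)} gives the claim.

\emph{The lower bound in (i).}
Put $H_N=V_N+c$, so that $H_0=h$ and $H_{N+1}=\inf_u\cG_uH_N$. Given $\xi$ and an
admissible $u$, choose $(A,B)\in\cC$ attaining $h(\xi)$ and take $v=Ax+Bu$. By
\eqref{eq:increment} and Assumption~\ref{ass:cost}, $h(\xi_+)\ge h(\xi)$. Hence
$H_1\ge H_0$, and by induction $H_N$ increases to a limit $H_\star=V_\star+c$.

For any $\mu$, the bound $H_N\le J_\mu(x_0)$ on $\cR$ holds for $N=0$ by
Lemma~\ref{lem:reach}\textit{(i)} and passes from $N$ to $N+1$ by
Lemma~\ref{lem:reach}\textit{(ii)}. Therefore $V_\star(\xi_0)\le J_\star(x_0)$.

\emph{Proof of (ii) and the rest of (i).}
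From now on, let Assumption~\ref{ass:regular} hold. We claim that $H_N$ is
nondecreasing in $\cC$ and, for fixed $\cC$, lower semicontinuous in $(x,Z)$.
This is clear for $H_0=h$. If it holds for $N$, then for $u\in\cU(x,\cC)$,
\begin{equation}
\cG_uH_N(x,\cC,Z)=\sup_{\cD\subseteq\cC,\ w\ge0}H_N\bigl(v,\cD,Z+(v,x,u)\bigr),
\quad v\coloneqq w+\max_{(A,B)\in\cD}(Ax+Bu),
\label{eq:subsets}
\end{equation}
where $\cD$ ranges over consistency sets. Indeed, each successor appears on the
right with $\cD=\cC_+$. Conversely, each such $v$ has $\cD\subseteq\cC_+$, so its
term is at most $H_N(v,\cC_+,Z_+)$.

For fixed $\cD$ and $w$, the vector $v$ is continuous in $(x,u)$ because $\cD$ is
compact. So \eqref{eq:subsets} is lower semicontinuous in $(x,u,Z)$ and
nondecreasing in $\cC$. In particular, its infimum $H_{N+1}$ over the compact set
$\cU(x,\cC)$ is attained. By Assumption~\ref{ass:regular}\textit{(i)}, $H_{N+1}$
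is nondecreasing in $\cC$. Suppose that $(x^\nu,Z^\nu)\to(x,Z)$ and
$H_{N+1}(x^\nu,\cC,Z^\nu)\le\alpha$. By
Assumption~\ref{ass:regular}\textit{(ii)}, the corresponding minimizers have a
limit point $u\in\cU(x,\cC)$, and then
$H_{N+1}(x,\cC,Z)\le\cG_uH_N(x,\cC,Z)\le\alpha$. This proves the claim.

Now fix $\xi$. The sets
\[
\{u\in\cU(x,\cC):\ \cG_uH_N(\xi)\le H_\star(\xi)\},\qquad N\in\mathbb N,
\]
are compact and decreasing. They are nonempty because
$\min_u\cG_uH_N=H_{N+1}\le H_\star$. At a common point $u$,
\[
\cG_uH_\star(\xi)=\sup_N\cG_uH_N(\xi)\le H_\star(\xi).
\]
Every admissible $u'$ satisfies
$\cG_{u'}H_\star(\xi)\ge\sup_NH_{N+1}(\xi)=H_\star(\xi)$, so $u$ is a minimizer.
Thus any choice of minimizers $\eta^\star$ satisfies
$\cF_{\eta^\star}V_\star=V_\star$. Part \textit{(iii)} and the lower bound give
\[
J_\star(x_0)\le J_{\eta^\star}(x_0)\le V_\star(\xi_0)\le J_\star(x_0).
\]
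This proves \textit{(ii)}, as well as the equality and the finiteness criterion
in \textit{(i)}.

It remains to extend finiteness to all hyperstates. Fix $Z$ and put
$\beta=\max_{\theta\in\cM}h_\theta(Z)$. The inequality
$H_N(x,\cC,Z'+Z)\le H_N(x,\cC,Z')+\beta$, for all $(x,\cC,Z')$, holds for $N=0$
by linearity of $h_\theta$. It passes to $N+1$ because neither the admissible
inputs nor the feasible next states depend on $Z'$. With monotonicity in $\cC$,
it yields $H_\star(x,\cC,Z)\le V_\star(x,\cM,0)+\beta$.
\qedblack

\subsection{Proof of Theorem~\ref{thm:finite}}
\label{app:finite}
For $i,j\in\cC$, put $p^{\cC}_{ij}=p_{ij}$ if $|\cC|>1$ and $p^{\cC}_{ii}=p_i$ if
$\cC=\{i\}$. These vectors lie between $0$ and $\gamma$ and do not increase when
$\cC$ shrinks. Moreover,
\[
\overline V+c=\max_{i,j\in\cC}H_{ij},\qquad
H_{ij}(\xi)\coloneqq(p^{\cC}_{ij})^\top x+\tfrac12\bigl(h_i(Z)+h_j(Z)\bigr).
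\]

Fix $\xi$, and let $k$ and $u=K_k(\cC)x$ be as in \eqref{eq:controller}. The
input is admissible since $|u|\le|K_k(\cC)|x\le E(\cC)x$. Take any successor
$\xi_+=(v,\cC_+,Z_+)$ and any $i,j\in\cC_+$, so that $v\ge\max\{y_i,y_j\}\ge0$.
Set $\ell=k$ if $j\ne k$, and $\ell=i$ if $j=k$. In both cases $\ell\in\cC$ and
$h_i(Z)\le h_\ell(Z)$. Then
\begin{equation}
\begin{aligned}
H_{ij}(\xi_+)
&\le\tfrac12\bigl(h_i(Z)+h_j(Z)\bigr)+g(x,u)
  +(p^{\cC}_{ij})^\top v-\tfrac12\gamma^\top(2v-y_i-y_j)\\
&\le\tfrac12\bigl(h_i(Z)+h_j(Z)\bigr)+g(x,u)
  +(p^{\cC}_{ij})^\top\max\{y_i,y_j\}-\tfrac12\gamma^\top|y_i-y_j|\\
&\le\tfrac12\bigl(h_\ell(Z)+h_j(Z)\bigr)+(p^{\cC}_{\ell j})^\top x
 \ =\ H_{\ell j}(\xi).
\end{aligned}
\label{eq:chain}
\end{equation}
The first line uses \eqref{eq:increment} and $p^{\cC_+}_{ij}\le p^{\cC}_{ij}$.
The second lowers $v$ to $\max\{y_i,y_j\}$, which is allowed because the
coefficient of $v$ is $p^{\cC}_{ij}-\gamma\le0$. The third uses
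$h_i(Z)\le h_\ell(Z)$ together with \eqref{eq:nominal} if $|\cC|=1$, and with
\eqref{eq:hypothesis} otherwise. Here \eqref{eq:hypothesis} is applied to the
triple $(i,j,k)$ if $j\ne k$ and to $(j,i,k)$ if $j=k$, and neither triple is
excluded.

Maximizing \eqref{eq:chain} over $i,j\in\cC_+$ and over $\xi_+$ gives
$\cF_{\overline\eta}\overline V\le\overline V$, by \eqref{eq:shift}.
Admissibility gives $\cF\overline V\le\cF_{\overline\eta}\overline V$.

Finally, the true model $j$ belongs to every $\cC_t$. By \eqref{eq:chain},
$\max_{i\in\cC_t}H_{ij}(\xi_t)$ is nonincreasing in $t$, and therefore
\[
\sum_{t=0}^T\bigl(g(x_t,u_t)-\gamma^\top w_t\bigr)
=h_j(Z_{T+1})\le H_{jj}(\xi_{T+1})\le\max_iH_{ij}(\xi_0)\le\max_ip_{ij}^\top x_0 .
\]
This is \eqref{eq:modelbound}.
\qedblack

\end{document}
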